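# BEYOND TWO POSITIONS: A SHARP QUERY LAW FOR BANDWISE MEMBERSHIP INFERENCE IN RANDOM-FEATURE RECTIFIED FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Membership attacks on denoising generative models improve when they read frequency bands at several path positions with shared noise. We determine how much each position can add in a nonlinear model: a wide random-feature rectified flow, trained by gradient flow with fresh noise and stopped early. Let the $n$ training images be Gaussian, with $r$ content coefficients that the network reads and a band of $m$ detail coefficients that it only predicts, both large. Fix $K\ge2$, let the training time be much smaller than $n$ and $r^{K-1}$, and let the width be much larger than $r^{K-1}$. A finite difference of $K$ predictions along one straight path, with the time input held fixed, identifies members when $n\ll mr^{K-1}$. Given only a member's content, it recovers the detail up to scale when $n\ll r^{K-1}$. Both thresholds are sharp for nonadaptive queries of typical length in separated directions: the first among all tests on the band's outputs, the second among all estimators. Each additional position thus multiplies the exposed training-set size by $r$, a gain that a fixed number of independent-noise queries cannot obtain. The attack succeeds even when the content risk is asymptotically Bayes-optimal and the relative train–test gap vanishes in every band. At infinite width, $O(\log n)$ ordinary path queries suffice for any high-dimensional distribution with separated images and a poorly predictable band.

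## 1 INTRODUCTION

A denoising network can reveal whether it was trained on an image through its predictions on noisy versions of that image. The PaFMIA study (Anonymous, 2027) finds that this evidence is spread over spatial-frequency bands and positions on the interpolation path. On TinyImageNet, splitting a fixed budget over two positions more than doubles the true-positive rate of a bandwise attack. Sharing the noise between positions helps further.

That study explains these gains with two models. One postulates an image difficulty that cancels between positions. The other computes a mean error gap for a diagonal linear predictor. Neither gives the detection power available against a trained nonlinear network, and neither says whether a fifth position matters after four. This leaves a basic question: **how much membership evidence does each additional path position expose?**

We answer it for wide random-feature networks. With shared noise, the queried inputs lie on a straight line. A finite difference of order $K-1$ along this line weights each training image by roughly the $(K-1)$th power of its correlation with the line's direction. That correlation has order one for the candidate and order $r^{-1/2}$ for any other image. Each position therefore divides the variance contributed by the other images by $r$. A frequency band then supplies $m$ independent measurements of the weight that remains on the candidate.

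We make three contributions.

1. **Attack.** For Gaussian images whose detail band is not read by the network, $K$ queries with a fixed time input expose training sets of size $n\ll mr^{K-1}$, provided the network is wide enough and stopped early enough (Theorem 1). False positives are controlled without a source model.
2. **Matching limit.** In the same model, no test on the band's outputs improves this threshold with $K$ separated, nonadaptive queries (Theorem 2). The same argument separates shared from independent noise by any fixed power of $r$.
3. **Extensions.** At infinite width, $O(\log n)$ queries with ordinary time inputs suffice for general separated data with a poorly predictable band (Theorem 5). With about twice as many queries, Theorem 1 extends to deep ReLU tangent kernels on normalized inputs (Proposition 6).

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 A NONLINEAR RECTIFIED-FLOW PREDICTOR

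Rectified flow (RF) joins noise $z\sim\mathcal N(0,I)$ to an image $x$ through $y=(1-t)z+tx$ (Liu et al., 2023). Our network predicts the clean image, as in Li & He (2026):

$$D(y,t)=W\phi(y,t).$$

Its velocity is $(D-y)/(1-t)$, so $D-x$ is the RF residual multiplied by $1-t$.

Fix an input matrix $A$ and a time sensitivity $\gamma\ge0$, and write $\zeta=(Ay,\sqrt\gamma\,t)$. The hidden layer consists of random Fourier features (Rahimi & Recht, 2007),

$$\phi(y,t)=k^{-1/2}\big(\cos\langle g_a,\zeta\rangle,\ \sin\langle g_a,\zeta\rangle\big)_{a\le k},$$

with independent standard Gaussian $g_a$. Thus $\|\phi\|=1$, and $\langle\phi(y,t),\phi(y',t')\rangle$ has mean $e^{-\|\zeta-\zeta'\|^2/2}$ and variance at most $1/k$. Width $k=\infty$ denotes an exact feature map of this Gaussian kernel.

The training images $x_1,\dots,x_n$ are i.i.d. Training positions follow a probability measure $\nu$ on $[0,1]$ with $\nu((0,1))>0$, which absorbs any integrable loss weight. Let $E_j$ average over the noisy inputs of image $j$, namely $t'\sim\nu$ and $y'=(1-t')z'+t'x_j$ with fresh noise $z'$. We run gradient flow from $W=0$ for time $\tau>0$ on

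$$L(W)=\frac1{2n}\sum_{j=1}^nE_j\|D(y',t')-x_j\|^2. \tag{1}$$

One network serves all positions.

### 2.2 MEMBERSHIP INFERENCE AND THE DETAIL BAND

Let $P$ project onto a band of $m$ orthonormal DCT coefficients. We call $v=Px$ the *detail* and $u=x-v$ the *content*, which has dimension $r$. A member candidate is $x_1$, and a nonmember is an independent image. One query returns $D(y,t)$ at an input and a time chosen by the attacker.

**The Gaussian model.** Section 3 takes

$$u\sim\mathcal N(0,I_r),\qquad v\sim\mathcal N(0,\epsilon^2I_m),\qquad A=(I-P)/\sqrt r, \tag{2}$$

with $u$ and $v$ independent. The input layer is a low-pass filter, and the output is the whole image. The amplitude $\epsilon>0$ may be arbitrarily small.

We let $r,m\to\infty$. The quantities $n,k,\tau,\epsilon$ may vary with $r$, while $\gamma$, $\nu$ and the number of queries are fixed. We write $a\ll b$ for $a/b\to0$.

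## 3 HOW MUCH EACH POSITION REVEALS

### 3.1 A FILTER ACROSS PATH POSITIONS

Draw one noise vector $z$ and set $y_t=(1-t)z+t\tilde x$. The *probe* $\tilde x$ is the candidate's content $u$ unless stated otherwise. Put $J=K-1$ and $t_q=q/K$ for $0\le q\le J$.

The time input is $\theta t_q$, where $\theta=0$ holds it fixed and $\theta=1$ moves it with the path. Define

$$R=\sum_{q=0}^{J}a_q\,PD(y_{t_q},\theta t_q),\qquad a_q=(-1)^{J-q}\binom JqK^J\exp\Big(\tfrac12\|Ay_{t_q}\|^2+\tfrac12\gamma\theta t_q^2\Big). \tag{3}$$

These coefficients use $A$ and $\gamma$. They do not use the network's weights or any reference images. We write $\cos(R,v)$ for the cosine of the angle between $R$ and $v$, taken as zero if $R=0$.

**Theorem 1 (Each position gains a factor $r$).** In the Gaussian model, fix $K\ge2$ and take $\theta=0$. Suppose

$$\tau\ll\min\{n,r^{K-1}\},\qquad k\gg r^{K-1}. \tag{4}$$

(a) Fix $\alpha\in(0,1)$ and declare membership when $\sqrt m\cos(R,v)>\sqrt{2\log(1/\alpha)}$. The false-positive rate is at most $\alpha$. If $n\ll mr^{K-1}$, the true-positive rate tends to one.

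(b) If $n\ll r^{K-1}$, then $\cos(R,v)\to1$ in probability for a member.

(c) Suppose $n\ll mr^{K-1}$. Draw $\log\tau$ independently and uniformly from an interval whose length diverges and whose upper end satisfies (4). Then

$$S=\frac{n}{\tau\|v\|^2}\sum_qa_q\Big(\|v\|^2-\|PD(y_{t_q},0)-v\|^2\Big)$$

tends to zero in probability for a nonmember. For a member, it exceeds a constant $c(K,\gamma,\nu)>0$ with probability tending to one.

Appendix A.2 gives the proof. In part (b), the attacker supplies only the content and receives the detail up to scale. Part (c) shows that band energies suffice for membership at most stopping times. When $\gamma=0$ the time input is irrelevant, so these are exactly PaFMIA's shared-noise band energies, up to known factors.

### 3.2 A MATCHING LIMIT FOR EVERY READOUT

A *design* is a fixed number of queries $(y_q,t_q)$ with arbitrary time inputs in $[0,1]$. It is chosen nonadaptively from $u$ and private randomness. The detail part of an input is immaterial under (2).

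A design has *order* $\ell\ge1$ if, for some constants $c,C>0$, the following holds with probability tending to one. Every $\|Ay_q\|$ is at most $C$, and for each $q$ there are unit content vectors $f_1,\dots,f_\ell$ such that

- $|\langle f_i,Ay_q\rangle|\ge c$ for every $i$;
- every other $Ay_{q'}$ is orthogonal to at least one $f_i$.

Repeating a vector shows that order $\ell$ implies order $\ell+1$. Two families are relevant here.

**Separated queries.** Suppose $K\ge2$ vectors $Ay_q$ have lengths bounded above and below, and span lines whose pairwise angles are bounded below. The design has order $K-1$: for each $q'\ne q$, normalize the component of $Ay_q$ orthogonal to $Ay_{q'}$. Since $Au$ and $Az$ are asymptotically orthonormal, this covers any $K$ fixed distinct positions on one path.

**Repeated draws.** Take a fixed number of independent noise draws, each used at no more than $K$ fixed distinct positions in $[0,1)$. This design has order $K$. The additional vector is the normalized component of the query's own draw orthogonal to $Au$ and to the other draws. In particular, using independent noise for every query gives order one.

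**Theorem 2 (Limits of a design).** In the Gaussian model, consider a design of order $\ell$, and suppose $\tau\ll r^\ell\ll k$.

(a) If $n\gg mr^\ell$, the member and nonmember laws of the candidate, the queries and the band outputs $(PD(y_q,t_q))_q$ have total variation distance tending to zero.

(b) If $n\gg r^\ell$, every estimator $\hat v$ of a member's detail satisfies $\cos(\hat v,v)\to0$ in probability. The estimator may use the complete outputs, the hidden layer and the contents of all training images.

Appendix A.3 gives the proof. With $\ell=K-1$, the two theorems locate the thresholds for $K$ separated queries:

$$n_{\text{membership}}\asymp m\,r^{K-1},\qquad n_{\text{recovery}}\asymp r^{K-1}. \tag{5}$$

Part (a) covers all functions of the candidate and the band outputs, including energies, finer sub-bands and learned readouts. Within (4), neither threshold depends on the stopping time or on the amplitude of the detail.

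### 3.3 SHARED NOISE IN THE GENERALIZATION WINDOW

These attacks do not require an overfitted network.

**Proposition 3 (The attacked network generalizes).**

(a) Take any image distribution with finite second moment, any $A$, any band projector $Q$ and any position. The root-mean-square values of $\|Q(D-x)\|$ for members and nonmembers differ by at most $2(\tau/n)(\mathbb E\|Qx\|^2)^{1/2}$.

(b) In the Gaussian model, suppose $\gamma>0$, $r\ll\tau\ll n$ and $k\gg r$. The expected test risk on the content, averaged over $\nu$, is $1+o(1)$ times the Bayes risk.

Appendix A.4 gives the proof. Combining it with Theorem 1, and with Theorem 2 at $\ell=2$, yields the following separation.

**Corollary 4 (Shared versus independent noise).** In the Gaussian model, fix $K\ge4$ and $\gamma>0$. Suppose

$$r\ll\tau\ll r^2,\qquad mr^2\ll n\ll mr^{K-1},\qquad k\gg r^{K-1}.$$

Then the content risk is asymptotically Bayes-optimal, and the train–test gap in each band vanishes relative to the band's amplitude. No test on the band outputs of a fixed number of independent-noise queries, at fixed positions in $[0,1)$, is asymptotically better than chance. With $K$ shared-noise queries and a fixed time input, the true-positive rate tends to one at every fixed false-positive level.

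## 4 EXTENSIONS

### 4.1 GENERAL DATA AND MOVING TIME INPUTS

We now drop (2). The network may read the whole image, and the time input follows the path. Let $n\to\infty$, with the dimension and the image distribution allowed to vary. The probe is any function of the candidate with $\|A\tilde x\|\le1$.

Define the band's size and predictability by

$$V^2=\mathbb E\|Px\|^2\in(0,\infty),\qquad \chi^2=V^{-2}\,\mathbb E\big\|\mathbb E[Px\mid Ay',t']\big\|^2.$$

Thus $\chi^2$ is the fraction of the band's energy that the Bayes denoiser explains.

**Theorem 5 (Logarithmically many positions suffice).** Let $k=\infty$ and $\theta=1$. Let $\nu$ have a nondecreasing density on its support $[0,\bar t]$. Fix $\mu\ge0$ and $\delta>0$ with $\mu+\delta\le1$, and assume:

1. $\|A\|_F\le1$ and $\|A\|_{\rm op}\ll(\log n)^{-3/2}$.
2. $\chi+\sqrt{\tau/n}\ll1/\log n$.
3. With probability tending to one, all $\|Ax_j\|\le1$, the candidate satisfies $\langle A\tilde x,Ax\rangle\ge\mu+\delta$, and every training image other than the candidate satisfies $|\langle A\tilde x,Ax_j\rangle|\le\mu$.

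Let $J$ be the smallest even integer that is at least $12(1+\gamma)\delta^{-1}\log n$. Set $b=\bar t(\gamma+\mu+\delta/2)$ and $\tilde R=nR/(\tau b^J)$.

For a nonmember, $\|\tilde R\|=O_P(V/n)$. For a member, with probability tending to one, $\tilde R=\lambda(v+e)$ for a scalar $\lambda\ge1$, where $\|e\|=o_P(V)$.

Appendix A.5 gives the proof. Suppose also that $\|v\|/V$ is bounded away from zero in probability. Then thresholding $\|\tilde R\|$ at $V/\sqrt n$ decides membership with vanishing error, and $R$ recovers a member's detail up to scale.

For $A=I/\sqrt d$ in dimension $d$, the first assumption is $d\gg\log^3n$. For independent Gaussian detail of amplitude $\epsilon$ and $\bar t<1$, we have $\chi\le\epsilon\bar t/(1-\bar t)$. The second assumption therefore asks for early stopping and a band well below the noise level.

### 4.2 DEEP NETWORKS AND NORMALIZED PATHS

Normalizing the input to $\hat y=Ay/\|Ay\|$ turns the straight path into a circular arc, as in variance-preserving models. Consider a fixed positive semidefinite kernel

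$$\kappa\big((y,t),(y',t')\big)=\sum_{i\ge0}\kappa_i(t,t')\langle\hat y,\hat y'\rangle^i,\qquad \kappa_i\ge0,\quad\sum_i\kappa_i\le1. \tag{6}$$

**Proposition 6 (Inner-product kernels).** In the Gaussian model, replace $\phi$ by a feature map of (6). Suppose $\nu$ is supported in $[0,\bar t]$ with $\bar t<1$, and $\int\kappa_i(0,t')\,t'^{\,i}\,\nu(dt')>0$ for infinitely many $i$. Fix $J\ge1$ and let $\tau\ll\min\{n,r^J\}$. Then a linear combination of $2J$ queries on one path, with time input zero, satisfies Theorem 1(a) for $n\ll mr^J$ and Theorem 1(b) for $n\ll r^J$.

Appendix A.6 gives the proof. The result covers the scaled tangent kernel of a fully connected ReLU network of any depth with input $\hat y$. That kernel is a nonpolynomial power series with nonnegative coefficients (Jacot et al., 2018; Bietti & Bach, 2021).

## 5 RELATED WORK

**Membership signals along the path.** PaFMIA (Anonymous, 2027) supplies the representation and the question studied here. Sesmat et al. (2026) locate the peak of the mean RF gap for Gaussian data and a linear predictor. The closest attack idea is due to Joseph & Hoshen (2026), who apply a three-point stencil to log-losses and evaluate it empirically. Our filter has arbitrary order and comes with matching detection bounds. Do & Alabi (2026) derive a few-query attack from the exact empirical denoiser, whereas our network is stopped long before it approaches that denoiser.

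**Early stopping in denoising models.** Bonnaire et al. (2025) identify a training window in which diffusion models generalize before they memorize, and analyze it with random features. Latourelle-Vigeant et al. (2026) study generalization and memorization in the lazy regime. Our results concern what a few queries reveal inside such a window. Proposition 3(a) uses the standard stability argument (Hardt et al., 2016). The association between polynomial degree $\ell$ and scale $r^\ell$ is familiar from kernel regression (Ghorbani et al., 2021).

**Tracing and reconstruction.** Correlation tests against a released mean are the basis of tracing attacks (Sankararaman et al., 2009; Dwork et al., 2015). They detect members of an $m$-dimensional mean when $n\ll m$, which is the origin of the factor $m$ in (5). Ye et al. (2024) study leave-one-out distinguishability for Gaussian processes. Tramèr et al. (2016) and Barzilai et al. (2025) reconstruct kernel training sets with query counts that grow at least linearly in the number of points. We target one image with a constant or logarithmic count. Testing recall of a withheld part of an image appears in Meehan et al. (2023).

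## 6 DISCUSSION

In our model, a contrast across positions cancels the influence of the other training images. Each new position on the same path removes one more polynomial degree of that influence. A fixed number of independent noise draws cannot do this. Consequently, a small mean gap does not certify privacy, and neither does a failed audit with $K$ positions.

The results have four limits.

- The hidden features are frozen. We prove nothing about feature-learning U-Nets and report no experiments.
- The sharp law assumes (2), and its attack holds the time input fixed. Theorem 5 removes both restrictions, but its query count is not shown to be optimal.
- The membership converse covers the band outputs of nonadaptive designs with bounded order. It does not cover content outputs, adaptive queries or parallel inputs.
- A member's weight in a prediction is at most $\tau/n$, and we assume exact outputs. The coefficients in (3) are bounded for fixed $K$, but can be as large as $n^{O(\log\log n)}$ in Theorem 5. Output noise or coarse rounding may defeat these attacks.

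## 7 CONCLUSION

For wide, early-stopped random-feature RF in the Gaussian model, bandwise membership inference with $K$ separated queries has threshold $n\asymp mr^{K-1}$. The size of the band enters as a factor, and the number of positions enters as an exponent. One straight path with shared noise and a fixed time input attains this threshold.

## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system and have not been independently verified.

## A MATHEMATICAL ANALYSIS

Section A.1 expresses predictions as weighted sums of training images. Sections A.2–A.3 prove the two sides of the query law, and Sections A.4–A.6 prove the remaining results. Constants $c,C>0$ depend only on quantities declared fixed. We write $\sigma_t^2=t^2+(1-t)^2\in[\frac12,1]$.

### A.1 TRAINING WEIGHTS AND THE PATH FILTER

Put

$$\bar\phi_j=E_j\phi,\qquad \hat C=\frac1n\sum_jE_j[\phi\phi^\top],\qquad H=\int_0^\tau e^{-s\hat C}ds.$$

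Gradient flow and its solution are

$$\dot W_s=\frac1n\sum_jE_j\big[(x_j-D_s)\phi^\top\big],\qquad W_\tau=\frac1n\sum_jx_j\bar\phi_j^\top H. \tag{A1}$$

For a combination $\Lambda=\sum_qa_q\phi_q$ of query features, it follows that

$$W_\tau\Lambda=\sum_jw_jx_j,\qquad w_j=\frac1n\langle\bar\phi_j,H\Lambda\rangle. \tag{A2}$$

A superscript $-$ denotes training with image 1 deleted and the factor $1/n$ retained. Define

$$F(y',t')=\langle\Lambda,\phi(y',t')\rangle,\qquad N^2=\langle\Lambda,\hat C^-\Lambda\rangle=\frac1n\sum_{j\ge2}E_jF^2.$$

We use two elementary bounds, valid for every vector $\psi$:

$$\sum_j\langle\bar\phi_j,\psi\rangle^2\le n\langle\psi,\hat C\psi\rangle,\qquad \|(\tau I-H)\psi\|\le\tau^{3/2}\langle\psi,\hat C\psi\rangle^{1/2}. \tag{A3}$$

The first is Jensen's inequality, and the second follows from $(1-e^{-a})^2\le a$. Both also hold with image 1 deleted.

**Lemma A1 (Weights of the training images).** For any features with $\|\phi\|\le1$ and any dataset:

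(i) $|w_1|\le\tau\|\Lambda\|/n$, and $\big|w_1-\frac\tau nE_1F\big|\le\frac\tau n\sqrt{\tau(N^2+\|\Lambda\|^2/n)}$.

(ii) $\sum_{j\ge2}(w_j^-)^2\le\tau^2N^2/n$.

(iii) $\sum_{j\ge2}(w_j-w_j^-)^2\le\tau^3\|\Lambda\|^2/n^3$.

**Proof.** Part (i) follows from $\|H\|\le\tau$, the second bound in (A3), and $\langle\Lambda,\hat C\Lambda\rangle\le N^2+\|\Lambda\|^2/n$. Part (ii) follows from the first bound, because $H^-$ commutes with $\hat C^-$ and has norm at most $\tau$.

For (iii), let $e_s=(H_s-H_s^-)\Lambda$, where the subscript is training time. Then

$$\dot e_s=-\hat C^-e_s-(\hat C-\hat C^-)H_s\Lambda.$$

The last term has norm at most $\tau\|\Lambda\|/n$. Since $\sqrt a\,e^{-sa}\le1/(2\sqrt s)$ for $a\ge0$, variation of constants gives

$$\|(\hat C^-)^{1/2}e_\tau\|\le\tau^{3/2}\|\Lambda\|/n.$$

Apply the first bound in (A3) to $e_\tau$. □

**Lemma A2 (The filter takes a power of the correlation).** Let $k=\infty$ and use the coefficients (3). Write $\zeta_t=(Ay_t,\sqrt\gamma\,\theta t)$, $M=\max_{t\in[0,1]}\|\zeta_t\|$, and

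$$\xi=\langle A(\tilde x-z),Ay'\rangle+\theta\gamma t'.$$

Then $F=\xi^J\Omega$, where

$$e^{-M\|\zeta'\|-\|\zeta'\|^2/2}\le\Omega\le e^{M^2/2}. \tag{A4}$$

**Proof.** We have $\langle\zeta_t,\zeta'\rangle=\langle\zeta_0,\zeta'\rangle+t\xi$. The exponential in $a_q$ cancels the kernel's factor $e^{-\|\zeta_{t_q}\|^2/2}$. The binomial theorem then gives

$$F=e^{\langle\zeta_0,\zeta'\rangle-\|\zeta'\|^2/2}\,\big[K(e^{\xi/K}-1)\big]^J.$$

By the mean value theorem, the last factor equals $\xi^Je^{t^*\xi}$ for some $t^*\in[0,1]$. Hence $\Omega=\exp(\langle\zeta_{t^*},\zeta'\rangle-\|\zeta'\|^2/2)$, and Cauchy–Schwarz gives (A4). □

### A.2 THE ATTACK: PROOF OF THEOREM 1

**The other images.** With probability tending to one, $\|Au\|,\|Az\|\le2$. On this event, $M\le2$ and $\|\Lambda\|\le\sum_q|a_q|\le C$.

Condition on $u,z,t'$. For an image independent of the candidate, $\xi$ is a centered Gaussian of variance at most $16/r$. At any input, finite width adds variance at most $C/k$ to $F$. Lemma A2 therefore gives

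$$N^2=O_P(r^{-J}+1/k)=O_P(r^{-J}).$$

Put $w_\perp^2=\sum_{j\ge2}w_j^2$. Under either hypothesis, Lemma A1(ii)–(iii) yields

$$w_\perp^2=\frac{\tau^2}{n^2}\,O_P\Big(\frac n{r^J}+\frac\tau n\Big). \tag{B1}$$

**The member.** On the member's own noisy inputs,

$$\xi=t'\langle A(u-z),Au\rangle+(1-t')\langle A(u-z),Az'\rangle.$$

Thus $E_1|\xi^J-t'^{\,J}|\to0$ in probability. Also $\|\zeta'\|\le2+\sqrt\gamma$ whenever $\|Az'\|\le2$. By (A4), at infinite width,

$$E_1F\ge c\int t'^{\,J}\nu(dt')-o_P(1).$$

Finite width changes $E_1F$ by $O_P(k^{-1/2})$. Lemma A1(i) and (4) now give

$$w_1\ge c\,\tau/n\quad\text{with probability tending to one.} \tag{B2}$$

**Parts (a) and (b).** For a nonmember, $v/\|v\|$ is uniform on the sphere and independent of $R$. The standard spherical cap bound $\Pr(\cos(R,v)>a)\le e^{-ma^2/2}$ controls the false-positive rate.

Since $AP=0$, the weights are independent of all details. For a member we can therefore write

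$$R=w_1v+w_\perp v',$$

where $v,v'$ are independent $\mathcal N(0,\epsilon^2I_m)$ vectors, independent of the weights. Both norms are $(1+o_P(1))\epsilon\sqrt m$, and $\langle v,v'\rangle=O_P(\epsilon^2\sqrt m)$. Hence

$$\sqrt m\cos(R,v)\ge(1-o_P(1))\frac{\sqrt m}{1+w_\perp/w_1}-O_P(1).$$

By (B1)–(B2), this diverges when $n\ll mr^J$. When $n\ll r^J$, we have $w_\perp/w_1\to0$ in probability, which proves (b).

**Part (c).** Write $D_q=D(y_{t_q},0)$. Expanding the squares gives

$$S=\frac n{\tau\|v\|^2}\Big(2\langle R,v\rangle-\sum_qa_q\|PD_q\|^2\Big).$$

By (B1)–(B2), the first term contributes at least a positive constant for a member, with probability tending to one. For a nonmember, $\langle R,v\rangle=O_P(\epsilon^2\sqrt m\,(|w_1|+w_\perp))$. Its contribution is $o_P(1)$ by (B1) and Lemma A1(i).

For the second term, average over the training details. Equations (A2)–(A3) bound the conditional mean of $\|PD_q\|^2$ by $(m\epsilon^2/n)\langle\phi_q,H\hat CH\phi_q\rangle$. The spectral theorem gives

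$$\int_0^\infty\frac{\langle\phi_q,H\hat CH\phi_q\rangle}{\tau}\,\frac{d\tau}\tau\le\int_0^\infty\frac{(1-e^{-a})^2}{a^2}\,da\le2.$$

The interval for $\log\tau$ has diverging length, so Markov's inequality yields $\|PD_q\|^2=o_P(m\epsilon^2\tau/n)$. The second term is therefore negligible. □

### A.3 THE CONVERSE: PROOF OF THEOREM 2

Let $B$ be the number of queries. In this section, $w_j\in\mathbb R^B$ collects the weights of image $j$ in the $B$ individual predictions. Define

$$G=\sum_{j\ge2}w_jw_j^\top,\qquad G^-=\sum_{j\ge2}w_j^-(w_j^-)^\top.$$

The main step is to show that no combination of queries cancels the other images beyond degree $\ell$:

$$\|(G^-)^{-1}\|=O_P(nr^\ell/\tau^2). \tag{C1}$$

Both parts assume $n\gg r^\ell$. Condition on queries satisfying the definition of order $\ell$. They are independent of the hidden layer and of $x_2,\dots,x_n$.

**Step 1: a polynomial that isolates one query.** Fix $q$ and its vectors $f_i$. The matrix $I-(\langle f_i,f_{i'}\rangle)_{i,i'}/\ell$ is positive semidefinite. Choose content vectors $f_i^\perp$ with this Gram matrix, orthogonal to all queries and all $f_{i'}$. This is possible for $r\ge B+2\ell$.

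The vectors $e_i=f_i/\sqrt\ell+f_i^\perp$ are orthonormal. Thus $p_q(y)=\prod_{i\le\ell}\langle e_i,y\rangle$ satisfies

$$\mathbb Ep_q(u_2)^2=1,\qquad |p_q(y_q)|\ge c\,r^{\ell/2},\qquad p_q(y_{q'})=0\quad(q'\ne q). \tag{C2}$$

**Step 2: its image under the kernel.** Let $h=\mathbb E[p_q(u_2)\bar\phi_2]$, with the hidden layer held fixed. Write $h(y,t)=\langle h,\phi(y,t)\rangle$.

First take $k=\infty$. Given $t'$, the integral factors in any orthonormal basis extending the $e_i$. In each coordinate, $y'\sim\mathcal N(0,\sigma_{t'}^2)$ and $\mathbb E[u\mid y']=t'y'/\sigma_{t'}^2$. Tilting by $e^{-(y-y')^2/(2r)}$ moves the mean of $y'$ to $y\sigma_{t'}^2/(r+\sigma_{t'}^2)$. Consequently $h(y,t)=r^{-\ell}p_q(y)\beta(y,t)$, where

$$\beta(y,t)=\int\frac{t'^{\,\ell}}{(1+\sigma_{t'}^2/r)^{\ell+r/2}}\exp\Big(-\frac{\|Ay\|^2}{2(1+\sigma_{t'}^2/r)}-\frac\gamma2(t-t')^2\Big)\nu(dt'). \tag{C3}$$

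Here $0<\beta\le1$, and $\beta\ge c$ at the queries. So $h$ vanishes at every query except $q$, where its magnitude is at least $cr^{-\ell/2}$. Moreover,

$$\mathbb EE_2h^2\le r^{-2\ell},\qquad \|h\|^2=\mathbb E[p_q(u_2)E_2h]\le r^{-\ell}.$$

For finite $k$, $h(y,t)$ is the average of the independent terms $\operatorname{Re}\big(e^{\mathrm i\langle g_a,\zeta\rangle}\hat p(g_a)\big)$, where

$$\hat p(g)=\mathbb E\big[p_q(u_2)E_2e^{-\mathrm i\langle g,\zeta'\rangle}\big].$$

Their mean is the infinite-width value. Also $\mathbb E_g|\hat p(g)|^2$ equals the infinite-width $\|h\|^2$. Hence $h(y,t)$ has variance at most $r^{-\ell}/k$ at every point. Since $k\gg r^\ell$, the query values change by $o_P(r^{-\ell/2})$, and $\langle h,\hat C^-h\rangle=O_P(r^{-2\ell})$.

**Step 3: proof of (C1).** Put $\hat h=\frac1n\sum_{j\ge2}p_q(u_j)\bar\phi_j$. Independence gives $\mathbb E\|\hat h-h\|^2\le1/n$. By (A3),

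$$\|H^-\hat h-\tau h\|\le\tau\|\hat h-h\|+\tau^{3/2}\langle h,\hat C^-h\rangle^{1/2}=o_P(\tau r^{-\ell/2}),$$

where we used $\tau\ll r^\ell\ll n$.

Repeat the construction for each $q$, and form the $B\times B$ matrix

$$T_{qq'}=\sum_{j\ge2}p_q(u_j)\,w^-_{j,q'}=\langle H^-\hat h_q,\phi_{q'}\rangle.$$

Up to an error $o_P(\tau r^{-\ell/2})$, it is diagonal with entries of magnitude at least $c\tau r^{-\ell/2}$. With probability tending to one, every unit vector $a$ therefore satisfies

$$c\,\tau^2r^{-\ell}\le\|Ta\|^2\le\Big(\sum_q\sum_{j\ge2}p_q(u_j)^2\Big)\,a^\top G^-a.$$

The second inequality is Cauchy–Schwarz. The double sum is $O_P(n)$, which proves (C1).

**Step 4: the effect of image 1.** Lemma A1(iii) gives

$$\big|\sqrt{a^\top Ga}-\sqrt{a^\top G^-a}\big|\le\sqrt{B\tau^3/n^3}\,\|a\|.$$

Let $\eta$ be the largest deviation from one among the eigenvalues of $(G^-)^{-1}G$. Using (C1) and Lemma A1(i), we obtain

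$$\eta^2=O_P\Big(\frac{\tau r^\ell}{n^2}\Big),\qquad \Gamma:=w_1^\top(G^-)^{-1}w_1=O_P\Big(\frac{r^\ell}n\Big). \tag{C4}$$

These bounds hold whether or not $x_1$ is the candidate.

**Part (a).** Condition on the candidate, $x_1$, all contents, the hidden layer and the queries. By (A2), the band outputs have law

$$\bigotimes_{i=1}^m\mathcal N(w_1v_{1,i},\,\epsilon^2G).$$

Their Kullback–Leibler divergence from $\mathcal N(0,\epsilon^2G^-)^{\otimes m}$ is

$$\frac{\Gamma\|v_1\|^2}{2\epsilon^2}+O_P(m\eta^2)=O_P\Big(\frac{mr^\ell}n\Big).$$

The comparison law is that of the band outputs of $D^-$. With these outputs, the attacker's observation has the same law under both hypotheses. Pinsker's inequality and bounded convergence show that each hypothesis is within $o(1)$ of that law in total variation. The triangle inequality proves (a).

**Part (b).** Condition on all contents, the hidden layer and the queries. These determine the content outputs. Each band coordinate supplies an independent observation $w_1v_{1,i}+\mathcal N(0,\epsilon^2G)$.

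Put $\Gamma'=w_1^\top G^{-1}w_1$, which is $o_P(1)$ by (C4). The posterior covariance of $v_1$ is at most $\epsilon^2I$, and its posterior mean has expected squared norm $m\epsilon^2\Gamma'/(1+\Gamma')$. Every unit-length estimator therefore satisfies, conditionally,

$$\mathbb E\langle\hat v,v_1\rangle^2\le\epsilon^2(m\Gamma'+1).$$

Since $\|v_1\|^2=(1+o_P(1))m\epsilon^2$, the cosine tends to zero. □

### A.4 GENERALIZATION: PROOF OF PROPOSITION 3

**Part (a).** By (A1),

$$\frac d{ds}(W_s-W_s^-)=-(W_s-W_s^-)\hat C^-+\frac1nE_1\big[(x_1-D_s)\phi^\top\big].$$

The homogeneous flow is a contraction, so

$$\|Q(W_\tau-W_\tau^-)\|_{\rm op}\le\frac1n\int_0^\tau E_1\|Q(x_1-D_s)\|\,ds.$$

The matrix $QW_s$ follows gradient flow for the loss in band $Q$, so that loss decreases. Exchangeability gives $\mathbb EE_1\|Q(x_1-D_s)\|^2\le\mathbb E\|Qx\|^2$. Minkowski's inequality now yields

$$\Big(\mathbb E\sup_{y,t}\|Q(D-D^-)(y,t)\|^2\Big)^{1/2}\le\frac\tau n\big(\mathbb E\|Qx\|^2\big)^{1/2}. \tag{D1}$$

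The error of $D^-$ has the same law on $x_1$ as on a fresh image. Two triangle inequalities prove (a).

**Part (b).** The Bayes predictor of content coordinate $i$ is $ty_i/\sigma_t^2$, and the Bayes content risk has order $r$. Fix $\eta>0$. By Stone–Weierstrass, some finite linear combination $\varphi$ of functions $e^{-\gamma(t-t_0)^2/2}$, $t_0\in\mathbb R$, satisfies

$$\sup_{t\in[0,1]}\big|\varphi(t)e^{-\sigma_t^2/2}-t/\sigma_t^2\big|\le\eta.$$

Set $f_i(y,t)=y_ie^{-\|Ay\|^2/2}\varphi(t)$. Since $\|Ay\|^2$ concentrates at $\sigma_t^2$, the predictor $f$ has excess risk at most $(\eta^2+o(1))r$.

The function $\zeta_ie^{-\|\zeta\|^2/2}$ has norm one in the Hilbert space of the Gaussian kernel, and $y_i=\sqrt r\,\zeta_i$. Hence each $f_i$ has squared norm $C_\eta r$.

For finite width, represent $f_i$ as an expectation of random features whose coefficients have second moment $C_\eta r$, and sample that representation. This gives weights $W^*$ with $\mathbb E\|W^*\|_F^2=C_\eta r^2$ and additional risk at most $C_\eta r^2/k$.

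Gradient flow on the convex content loss satisfies

$$L(W_\tau)\le L(W^*)+\|W^*\|_F^2/(2\tau).$$

Because $\tau,k\gg r$, the expected training risk exceeds the Bayes risk by at most $(\eta^2+o(1))r$. Part (a) transfers this bound to the test risk. Finally let $\eta\to0$. □

### A.5 GENERAL DATA: PROOF OF THEOREM 5

Work on the event in assumption 3. By assumption 1 and Gaussian concentration, we may also assume

$$\|Az\|\le2,\qquad \max_j|\langle Az,Ax_j\rangle|\le\delta/8.$$

Then $M\le2+\sqrt\gamma$. On the noisy inputs of image $j$,

$$\xi=\alpha_jt'+(1-t')Z,\qquad \alpha_j=\gamma+\langle A(\tilde x-z),Ax_j\rangle.$$

Here $Z=\langle A(\tilde x-z),Az'\rangle$ is a centered Gaussian with $\|Z\|_{L^{2J}}\le3\|A\|_{\rm op}\sqrt{2J}=o(1/J)$.

**The other images.** For these, $|\alpha_j|\le\gamma+\mu+\delta/8$. For large $n$, Lemma A2 gives

$$(E_jF^2)^{1/2}\le C\big(\bar t(\gamma+\mu+\delta/4)\big)^J\le Cb^J\Big(1-\frac\delta{4(1+\gamma)}\Big)^J\le\frac{b^J}{n^2}.$$

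Integrating (A1) gives the exact identity

$$R=\frac1n\sum_j\int_0^\tau E_j\big[F\,(v_j-PD_s)\big]\,ds. \tag{E1}$$

The mean squared training error in the band never exceeds its initial value $\hat V^2=\frac1n\sum_j\|v_j\|^2$. By Cauchy–Schwarz, images other than the candidate contribute at most $\hat V/n=O_P(V/n)$ to $\tilde R$. This proves the nonmember claim.

**The member.** Now $\alpha_1\ge\gamma+\mu+7\delta/8$. Minkowski's inequality gives

$$(E_1F^2)^{1/2}\le C\big(\alpha_1\bar t+o(1/J)\big)^J\le C(\alpha_1\bar t)^J.$$

Since $J$ is even, $F\ge0$. The event $\{Z\ge0,\ \|Az'\|\le2\}$ has probability at least $1/4$ and is independent of $t'$. On it, $F\ge c(\alpha_1t')^J$ by (A4). A nondecreasing density has $\int t^J\nu(dt)\ge\bar t^{\,J}/(J+1)$. Thus, for large $n$,

$$E_1F\ge\frac{c(\alpha_1\bar t)^J}{J+1}\ge b^J.$$

Set $\lambda=E_1F/b^J\ge1$. Equation (E1) and Cauchy–Schwarz give $\tilde R=\lambda(v+e)$ with

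$$\|e\|\le\frac{CJ}\tau\int_0^\tau\big(E_1\|PD_s\|^2\big)^{1/2}ds+\frac{\hat V}n. \tag{E2}$$

**The network's own band output.** Put $\beta_s^2=\mathbb EE_1\|PD_s\|^2$, with no conditioning. Since $H_s\hat CH_s\preceq H_s$, equation (A1) implies

$$\sum_jE_j\|PD_s\|^2\le\sum_jE_j\langle PD_s,v_j\rangle.$$

Use exchangeability, and replace $D_s$ by $D_s^-$ through (D1). The function $D_s^-$ is independent of $x_1$ and reads only $(Ay',t')$. Therefore

$$\beta_s^2\le\mathbb EE_1\langle PD_s^-,v_1\rangle+\frac\tau nV^2\le\chi V\Big(\beta_s+\frac\tau nV\Big)+\frac\tau nV^2.$$

Since $\chi\le1$, this gives $\beta_s\le(\chi+\sqrt{2\tau/n})V$. Assumption 2, (E2) and Markov's inequality yield $\|e\|=o_P(V)$. □

### A.6 INNER-PRODUCT KERNELS: PROOF OF PROPOSITION 6

Let $\hat u=Au/\|Au\|$, and let $z^\perp$ be the normalized component of $Az$ orthogonal to $\hat u$. For fixed $\vartheta\in(0,\pi/2)$, the point

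$$\hat y(\vartheta)=\hat u\cos\vartheta+z^\perp\sin\vartheta$$

lies on the normalized path with probability tending to one. Define

$$\bar\kappa(\vartheta)=\sum_i\cos^i\vartheta\int\kappa_i(0,t')\,(t'/\sigma_{t'})^i\,\nu(dt').$$

Because $\bar t<1$, this function is analytic on the real line. Suppose it agreed on an interval with a trigonometric polynomial. It would then agree everywhere and, being even, would be a polynomial in $\cos\vartheta$. The hypothesis on the $\kappa_i$ excludes this.

Hence $\bar\kappa$ and the $2J-1$ trigonometric basis functions of degree below $J$ are linearly independent on $(0,\pi/2)$. There are therefore $2J$ angles $\vartheta_q$ and coefficients $a_q$ that annihilate those basis functions and satisfy $\sum_qa_q\bar\kappa(\vartheta_q)=1$.

For $i<J$, the function $\langle\hat y(\vartheta),\hat y'\rangle^i$ is a trigonometric polynomial of degree below $J$. These terms of (6) cancel, leaving

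$$|F|\le\sum_q|a_q|\,\big|\langle\hat y(\vartheta_q),\hat y'\rangle\big|^J.$$

For an image independent of the candidate, $\hat y'$ is uniform on the sphere. Thus $N^2=O_P(r^{-J})$.

On the member's noisy inputs, $\langle\hat y(\vartheta_q),\hat y'\rangle\to(t'/\sigma_{t'})\cos\vartheta_q$ in probability. Bounded convergence gives $E_1F\to1$ in probability.

Lemma A1 now gives (B1) and (B2). The argument for parts (a) and (b) in Section A.2 applies unchanged. □
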